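\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}
\numberwithin{equation}{section}
\title{Poisson statistics at the edge of $\beta$-ensembles\\ with analytic potential, for every $\beta\to0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ particles forming a $\beta$-ensemble, with a real-analytic potential growing faster than logarithmically, and let $\beta\to0$ at an arbitrary rate as $n\to\infty$. We compare the particles in a half-line with the Poisson process whose intensity is $n$ times the thermal equilibrium density. The total variation distance tends to zero if and only if this intensity gives mass $o(\min(n,1/\beta))$ to the half-line. The potential may be multi-cut or critical. If $n\beta\gg\log n$, or under a regularity condition to the right of the edge, the rescaled extreme process has a Poisson limit and the largest particle has Gumbel fluctuations. The centering is explicit when $n\beta\gg\log n$ and the effective potential has no zero to the right of the equilibrium support.
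\end{abstract}

\section{Introduction}

The largest particles of a log-gas behave very differently at finite and at infinite temperature. For fixed $\beta>0$, those of the Gaussian $\beta$-ensemble converge to the spectrum of the stochastic Airy operator \cite{RRV}, and the same holds for regular one-cut potentials \cite{BEY}. This universality stops at critical potentials: singular edges have other limits \cite{CV}, and particles may escape from the limiting support \cite{FGSW}. For $\beta=0$ the particles are independent, and their extremes are described by a Poisson process.

Between these two situations, Allez and Dumaz \cite{AD} showed that the rescaled Tracy--Widom law tends to the Gumbel law as $\beta\to0$. Dumaz and Labb\'e \cite{DL} obtained the corresponding Poisson limit for the stochastic Airy operator. In both results $n\to\infty$ is taken first; the simultaneous limit is discussed heuristically in \cite{AD}. Pakzad \cite{Pa} proved Poisson statistics at the edge of the Gaussian ensemble when $n\beta\log n\to0$. He also found a homogeneous Poisson limit slightly inside the edge, at a depth measured by a sequence $\delta_n\to\infty$ with $\log\delta_n=o(\sqrt{\log n})$. Lambert \cite{La} reached the regime $n\beta\to\gamma<\infty$, with more general interactions and potentials; see also \cite[Section 4]{DGM}, and \cite{BP,NT} for the bulk. For $n\beta\to\infty$ and $\beta\to0$, Gumbel fluctuations are predicted in \cite{AD,La}. Results in this range include bulk local laws and central limit theorems for regular one-cut potentials \cite{DGLP}. We know of no published edge limit theorem in this range.

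Our aim is to treat all sequences $\beta\to0$ and all confining analytic potentials at once, and to determine how many of the top particles are Poissonian. Throughout,
\begin{equation}\label{V}
V:\R\to\R\ \text{ is real analytic},\qquad V(x)/\log|x|\to+\infty\ \text{ as }|x|\to\infty .
\end{equation}
For $n\ge1$ and $0\le\beta\le1$ we set
\[
\theta=n\beta,\qquad \alpha=\max(1,\theta),\qquad N=n/\alpha=\min(n,1/\beta),
\]
and we let $(\lambda_1,\dots,\lambda_n)$ have law
\[
P_{n,\beta,V}(\mathrm d\lambda)=\frac1{Z_{n,\beta,V}}\exp\Big(-\alpha\sum_{i=1}^nV(\lambda_i)\Big)\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^n\mathrm d\lambda_i .
\]
For $V(x)=x^2/2$ and $\theta\le1$ this is the model of \cite{Pa}.

We identify measures with their densities and write $U^f(z)=\int\log|z-y|\,f(\mathrm dy)$. The \emph{thermal equilibrium density} $m$ is the probability density minimizing $\int(\alpha V-\frac\theta2U^m+\log m)\,m$, and we put
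\[
\mu=nm .
\]
The \emph{equilibrium measure} $\sigma$ is the probability measure minimizing $\int(V-\frac12U^\sigma)\dd\sigma$. Its support $S$ is compact. For a suitable constant $c_V$, the \emph{effective potential} $\zeta=V-U^\sigma-c_V$ is nonnegative and vanishes on $S$. The relevant edge is
\[
E=\max\{x:\zeta(x)=0\}.
\]
It is either the right endpoint of $S$ or an isolated zero of $\zeta$.

Let $D_n(t)$ be the total variation distance between the law of $\sum_{\lambda_i>t}\delta_{\lambda_i}$ and that of the Poisson process with intensity $\mu$ on $(t,\infty)$. We write $u_n\ll v_n$ for $u_n/v_n\to0$.

\begin{Th}\label{main}
Assume \eqref{V}.
\begin{itemize}
\item There is a constant $C=C(V)$ such that, for all $n\ge1$, all $\beta\in[0,1]$ and all $t$ for which $K=\mu(t,\infty)$ lies in $[1,N]$,
\begin{equation}\label{TV}
D_n(t)\le C\,\frac KN\,\log\frac{eN}K .
\end{equation}
\item Let $\beta=\beta_n\to0$. For any sequence $(t_n)$, we have $D_n(t_n)\to0$ if and only if $\mu(t_n,\infty)\ll N$.
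\end{itemize}
\end{Th}

To obtain a limit after an affine rescaling, we need the shape of $\mu$ near the largest particle. Unless $\theta\gg\log n$, this particle may be far from $E$. We then use the condition
\begin{equation}\label{R}\tag{R}
\zeta'>0\ \text{ on }(E,\infty),\qquad V''(x)/V'(x)^2\to0\ \text{ as }x\to+\infty .
\end{equation}
It holds, for instance, for every convex polynomial satisfying \eqref{V}.

\begin{Th}\label{edge}
Assume \eqref{V} and $\beta=\beta_n\to0$. Assume also that \eqref{R} holds or that $n\beta\gg\log n$. Let $\delta_n\to\delta\in(0,\infty]$ with $\delta_n\ll N$, and choose $a_n,b_n$ so that
\begin{equation}\label{ab}
\mu(b_n,\infty)\sim\delta_n,\qquad a_n\sim\mu(b_n).
\end{equation}
\begin{itemize}
\item The process $\sum_i\delta_{a_n(\lambda_i-b_n)}$ converges in distribution to the Poisson process on $\R$ with intensity $e^{-x/\delta}\dd x$. For $\delta=\infty$ this means intensity $1$.
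\item If $n\beta\gg\log n$ and $E\in S$, then \eqref{ab} holds for the numbers $b_n>E$ and $a_n$ defined, for large $n$, by
\begin{equation}\label{explicit}
n\beta\,\zeta(b_n)=\log\frac1{\pi\beta\delta_n},\qquad a_n=\delta_n\,n\beta\,\zeta'(b_n).
\end{equation}
\end{itemize}
\end{Th}

\begin{cor}\label{gumbel}
Under the assumptions of Theorem \ref{edge} with $\delta_n=1$, the variable $a_n(\lambda_{\max}-b_n)$ converges to the standard Gumbel law. If $\beta\to0$, $n\beta\gg\log n$ and $E\in S$, then
\[
P_{n,\beta,V}\big(n\beta\,\zeta(\lambda_{\max})+\log(\pi\beta)\le x\big)\longrightarrow\exp(-e^{-x}),\qquad x\in\R .
\]
\end{cor}

These results extend the theorem of \cite{Pa} in four ways. The condition $n\beta\log n\to0$ becomes $\beta\to0$, and the potential is no longer Gaussian. In the temperature range of \cite{Pa}, the admissible depth grows from $\log\delta_n\ll\sqrt{\log n}$ to $\delta_n\ll n$. Finally, the approximation holds in total variation for all particles down to that depth simultaneously, and for this approximation the depth is optimal. Section \ref{gauss} compares the normalizations.

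\begin{rmk}
In contrast with fixed $\beta$, critical potentials produce no new limit. The last formula of Corollary \ref{gumbel}, including the constant $\pi$, depends neither on the number of cuts nor on the order of vanishing of $\sigma$ at $E$. When $E\notin S$ and $n\beta\gg\log n$, the largest particles gather at $E$, outside the support, and their fluctuations are still Gumbel.
\end{rmk}

\begin{rmk}
The proof has three steps. An interlacing inequality shows that the one-point function nearly solves the equation of $\mu$. A maximum principle turns this into a pointwise comparison. We then apply the comparison to the conditional ensembles obtained by revealing the particles from right to left. The interlacing comes from the classical FKG inequality; a finer interlacing of counting distributions under Palm measures is due to Nikeghbali \cite[Theorem 1.3]{Ni}. For Coulomb gases, maximum principles were applied to correlation functions by Thoma \cite{Th} and to the thermal equilibrium measure by Armstrong and Serfaty \cite{AS}.
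\end{rmk}

Section \ref{model} contains the estimates on one-point functions and on $\mu$. The theorems are proved in Section \ref{poisson}, which ends with the Gaussian case.

\section{General model and thermal equilibrium}\label{model}

\subsection{Background and preliminaries}

We write $\br z=1+|z|$. Unless stated otherwise, the constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $V$.

Call a function $f$ on $\R$ \emph{admissible} if it is bounded and $\int|f(x)|\log(e\br x)\dd x<\infty$. Then $U^f$ is continuous on $\CC$, and its Laplacian is the measure $2\pi f$ carried by $\R$. In each half-plane, $U^f$ is the Poisson integral of its boundary values. Its upward normal derivative at a continuity point $y$ of $f$ is $\pi f(y)$. We use the following form of the domination principle.

\begin{lem}\label{max}
Let $f$ be admissible with $\int f\le0$, and suppose that $f\ge0$ outside a nonempty set $Y\subset\R$. Then $\sup_\CC U^f=\sup_YU^f$.
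\end{lem}

\begin{proof}
Let $s=\sup_YU^f$, which we may assume finite. The open set $\{U^f>s\}$ does not meet $Y$, so $U^f$ is subharmonic there. Hence $\max(U^f,s)$ is subharmonic on $\CC$. Since $U^f(z)\le(\int f+o(1))\log|z|$ at infinity, this function is constant by Liouville's theorem. It equals $s$ on $Y$.
\end{proof}

We need two known results. First, by \cite[Proposition 1.3, (1.18) and Lemma A.5]{La}, the density $m$ exists, is unique and continuous, and satisfies
\begin{equation}\label{thermal}
m=\text{const}\cdot e^{-\alpha V+\theta U^m},\qquad m(x)\le C_\theta\br x^\theta e^{-\alpha V(x)} .
\end{equation}
Second, by \cite{DKM}, the real-analytic function
\[
Q(x)=V'(x)^2-2\int\frac{V'(x)-V'(y)}{x-y}\,\sigma(\mathrm dy)
\]
satisfies
\begin{equation}\label{Q}
\sigma=\pi^{-1}\sqrt{\max(-Q,0)}\ \text{ on }\R,\qquad \zeta'^2=Q\ \text{ on }\R\setminus S .
\end{equation}

The function $Q$ has finitely many zeros $e_i$ in the compact set $\{\zeta=0\}$. They include the boundary points of $S$ and the zeros of $\zeta$ outside $S$, so the largest one is $E$. Let $2(p_i-1)$ be the order of $e_i$ as a zero of $Q$, and let $p$ be the exponent attached to $E$. By \eqref{Q}, for $x$ near $e_i$,
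\begin{equation}\label{near}
\sigma(x)\asymp|x-e_i|^{p_i-1}\ \text{ if }x\in S,\qquad \zeta(x)\asymp|x-e_i|^{p_i}\ \text{ if }x\notin S .
\end{equation}
Outside any fixed neighbourhood of the points $e_i$, with $c$ depending on that neighbourhood,
\begin{equation}\label{far}
\sigma(x)\ge c\ \text{ if }x\in S,\qquad \zeta(x)\ge c\log(e\br x)\ \text{ if }x\notin S .
\end{equation}
The length scale of the edge is $\ell=\alpha^{-1/p}$.

\subsection{Correlation functions and Palm measures}

This subsection does not involve $V$. A \emph{weight} is a measurable function $w\ge0$, not almost everywhere zero, such that $\br x^jw(x)$ is bounded for every $j$. The \emph{$k$-particle ensemble} with weight $w$ has density $Z_k^{-1}|\Delta_k(\lambda)|^\beta\prod_iw(\lambda_i)$, where $\Delta_k$ is the Vandermonde determinant. Its one-point function is $\rho=wL$, where
\[
L(x)=\frac k{Z_k}\int_{\R^{k-1}}|\Delta_{k-1}(y)|^\beta\prod_{i=1}^{k-1}|x-y_i|^\beta w(y_i)\dd y_i
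\]
is positive and continuous on $\R$. We always use this pointwise version of $\rho$. The reduced Palm measure at $x$ is the $(k-1)$-particle ensemble with weight $w\,|x-\cdot|^\beta$. We denote its one-point function by $\rho^x$, with $\rho^x=0$ if $k=1$.

\begin{lem}\label{interlace}
If $J$ is an interval having $x$ as an endpoint, then $0\le\rho(J)-\rho^x(J)\le1$.
\end{lem}

\begin{proof}
Change variables to $u=1/(\lambda-x)$. The ensemble and its Palm measure become ensembles of $k$ and $k-1$ particles with the \emph{same} one-body factor $w(x+1/u)|u|^{-2-\beta(k-1)}$. The interval $J$ becomes a half-line. Taking complements if necessary, it suffices to show that the mean numbers $A_k,A_{k-1}$ of particles in a half-line $(v,\infty)$ satisfy $A_{k-1}\le A_k\le A_{k-1}+1$.

The density of the ordered $(k-1)$-particle ensemble is a product of one-body factors and of the factors $(u_j-u_i)^\beta\one_{u_j>u_i}$, $i<j$. Each of the latter is a log-concave function of a difference, hence log-supermodular. By the FKG inequality for log-supermodular densities \cite{KR}, nondecreasing functions of the ordered vector are nonnegatively correlated.

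In the $k$-particle ensemble, condition on the largest particle $b$. The others follow the $(k-1)$-particle law tilted by the nonincreasing function $\prod_i(b-u_i)^\beta\one_{u_i<b}$. Hence $A_k\le1+A_{k-1}$. Conditioning on the smallest particle gives a nondecreasing tilt, and $A_k\ge A_{k-1}$.
\end{proof}

The mean-field equation for $\rho$ would say that
\[
F:=\log L-\beta U^\rho
\]
is constant. The next lemma bounds the error independently of the number of particles.

\begin{lem}\label{approx}
Suppose that $\rho(s)\le M\br s^A$ on $\R$, where $M\ge2$ and $A\ge0$. Then
\[
|F(x)-F(y)|\le C_A\,\beta\log(M\br x\br y),\qquad x,y\in\R,
\]
where $C_A$ depends only on $A$.
\end{lem}

\begin{proof}
The ratio $L(y)/L(x)$ is the expectation of $\prod_i(|y-\lambda_i|/|x-\lambda_i|)^\beta$ under the Palm measure at $x$. Jensen's inequality gives
\[
F(x)-F(y)\le\beta\big(U^{\rho-\rho^x}(y)-U^{\rho-\rho^x}(x)\big).
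\]
The function $F$ is continuous, and $|F|$ grows at most logarithmically. Extend $F$ to the upper half-plane by its Poisson integral. Averaging over $y$, we obtain for $\tau=\operatorname{Im}z>0$
\[
F(x)-F(z)\le\beta\int\log\frac{|z-s|}{|x-s|}\,(\rho-\rho^x)(s)\dd s .
\]
Put $r=|z-x|$ and $M_x=M(2\br x)^A$. By Lemma \ref{interlace}, the mass of $\rho-\rho^x$ between $x$ and $s$ lies in $[0,\min(1,M_x|s-x|)]$. Integrating by parts on each side of $x$,
\[
F(x)-F(z)\le\beta\int\frac{r\min(1,M_x|s-x|)}{|s-x|\,|s-z|}\dd s .
\]
The region $r/2<|s-x|<2r$ contributes at most $C\min(1,M_xr)\log(2r/\tau)$ to the integral. Elsewhere the integrand is at most $2\min(1,M_x|s-x|)\min(|s-x|^{-1},r|s-x|^{-2})$. With $\gamma=1/(2A+2)$, and using $\min(1,a)\le a^\gamma$ for the second bound, we get
\begin{align}
F(x)-F(z)&\le C_A\beta\big(\log(2+M_xr)+\log(2r/\tau)\big),\label{F1}\\
F(x)-F(z)&\le C_A\beta\,(M_xr)^\gamma\log(2r/\tau).\label{F2}
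\end{align}

Fix $y\in\R$ and let $\tau_j=2^{-j}/M_y$. Apply \eqref{F2} with $x=y+\tau_jv$ and $z=y+i\tau_{j+1}$. Here $r\le\tau_j\br v$ and $M_xr\le2^{-j}\br v^{A+1}$. Integrating against $\mathrm dv/(\pi(1+v^2))$ gives
\[
F(y+i\tau_j)-F(y+i\tau_{j+1})\le C_A\beta\,2^{-\gamma j}.
\]
Summing over $j$ yields $F(y+i\tau_0)-F(y)\le C_A\beta$. Add \eqref{F1} with $z=y+i\tau_0$, and then exchange the roles of $x$ and $y$.
\end{proof}

\subsection{Estimates: the thermal density at the edge}

For $\theta\ge1$, equation \eqref{thermal} reads
\begin{equation}\label{h}
m=e^{h-\theta\zeta},\qquad h=\theta U^{m-\sigma}+\text{const},
\end{equation}
where $h$ is defined on all of $\CC$.

\begin{lem}\label{twosided}
(a) For every $\theta_1$ we have $m(x)\asymp\br x^\theta e^{-\alpha V(x)}$, uniformly in $x\in\R$ and $0\le\theta\le\theta_1$, with constants depending also on $\theta_1$.

(b) There are $\eps_0,\theta_0>0$ such that, for $\theta\ge\theta_0$,
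\[
h(z)=(p-1)\log\min(1,\ell+|z-E|)+O(1),\qquad \operatorname{Re}z\ge E-\eps_0 .
\]
The upper bound holds for all $z\in\CC$.
\end{lem}

\begin{proof}
(a) Let $m_0$ be the probability density proportional to $\br x^\theta e^{-\alpha V}$. Since $m_0\le C\br x^{-3}$, we have $U^{m_0}=\log\br x+O(1)$. Hence $\log(m/m_0)=\varphi+O(1)$ with $\varphi=\theta U^{m-m_0}+\text{const}$. Thus $\varphi\le C$ on $\{m\le m_0\}$ and $\varphi\ge-C$ on $\{m\ge m_0\}$. Lemma \ref{max} with $f=\pm(m-m_0)$ gives $|\varphi|\le C$ everywhere.

(b) \emph{Upper bound.} Let $\nu$ be the uniform probability density on $J=[E,E+\ell]$, so that $U^\nu(z)=\log(\ell+|z-E|)+O(1)$. Take $f=\theta(m-\sigma)-(p-1)\nu$ and $Y=\{f\le0\}\subset S\cup J$. Recall that $\theta\ell^p=1$. By \eqref{near}, for $y\in Y$ we have $\theta\zeta(y)\le C$ and
\[
m(y)\le\sigma(y)+(p-1)\ell^{p-1}\le C(\ell+|y-E|)^{p-1}.
\]
So $h-(p-1)U^\nu\le C$ on $Y$, hence on $\CC$ by Lemma \ref{max}. In particular $h\le C$ on $S$. Lemma \ref{max} with $f=\theta(m-\sigma)$ and $Y=S$ then gives $h\le C$ on $\CC$.

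\emph{Lower bound.} Let $\nu_i$ be the Cauchy density with centre $e_i$ and scale $\ell_i=\theta^{-1/p_i}$. Let $\nu_*$ be the uniform probability density on a fixed compact interval on which $\sigma>0$. Put $\chi=\sum_i(p_i-1)(\nu_i-\nu_*)$. Then
\[
e^{U^\chi(z)}\asymp\prod_i\min(1,\ell_i+|z-e_i|)^{p_i-1}.
\]
Take $f=\chi-\theta(m-\sigma)$ and $Y=\{f\le0\}$. For large $\theta$ we have $\sum_i(p_i-1)\nu_*\le\theta\sigma/2$. Therefore, for $y\in Y$ and each $i$, with $v=|y-e_i|/\ell_i$,
\[
e^{h(y)}=m(y)e^{\theta\zeta(y)}\ge\frac{\sigma(y)}2+c\,e^{\theta\zeta(y)}\frac{\ell_i^{p_i-1}}{1+v^2}.
\]
If $y$ is near $e_i$, then by \eqref{near} either $\sigma(y)\ge c(\ell_iv)^{p_i-1}$ or $\theta\zeta(y)\ge cv^{p_i}$. In both cases the right side is at least $c(\ell_i(1+v))^{p_i-1}$. Away from the points $e_i$, it is at least $c$ for large $\theta$, by \eqref{far}. Thus $U^\chi-h\le C$ on $Y$, hence on $\CC$. It remains to choose $\eps_0$ so that every $e_i\ne E$ is smaller than $E-2\eps_0$.
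\end{proof}

The proof of \eqref{TV} uses analyticity only through the following bounds.

\begin{cor}\label{hyp}
There is $A=A(V)\ge1$ such that, for all $n$ and $\beta\in[0,1]$, the rescaled intensity $\hat\mu(x)=\ell\mu(E+\ell x)$ satisfies
\begin{equation}\label{H}\tag{H}
\hat\mu(x)\le AN\br x^A\ \ (x\le0),\qquad \hat\mu(x)\le AN\br x^{-2}\ \ (x\ge0),\qquad \hat\mu(x)\ge N/A\ \ (|x|\le1).
\end{equation}
Moreover, for every $R$ there is $c_R>0$ such that $\hat\mu\ge c_RN$ on $[-R,R]$.
\end{cor}

\begin{proof}
On bounded ranges of $\theta$, use Lemma \ref{twosided}(a). For large $\theta$, part (b) gives
\[
\hat\mu(x)\le CN\br x^{p-1}e^{-\theta\zeta(E+\ell x)},
\]
with a matching lower bound when $\ell|x|\le\eps_0$. By \eqref{near}, the exponent is bounded on $[-R,R]$. By \eqref{near} and \eqref{far}, $\theta\zeta(E+\ell x)$ is at least $cx^p$ for $0\le x\le1/\ell$, and at least $c\theta\log(e\ell x)$ for $x\ge1/\ell$. For large $\theta$, both bounds exceed $(p+1)\log\br x-C$.
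\end{proof}

\subsection{Estimates: the tail of the thermal density}

The next two lemmas are not needed for Theorem \ref{main}. The first one produces the constant $\pi$ in \eqref{explicit}.

\begin{lem}\label{pi}
Suppose that $E\in S$, $\theta\to\infty$ and $\ell\ll R\ll1$. Then $e^{h(E+R)}\sim\zeta'(E+R)/\pi$.
\end{lem}

\begin{proof}
Translate so that $E=0$. Decrease $\eps_0$ so that $Q$ is holomorphic near $\{|z|\le\eps_0\}$ and vanishes there only at $0$. Put $v=h-\log(|Q|^{1/2}/\pi)$. By \eqref{Q} we must show that $v(R)\to0$. Lemma \ref{twosided} gives $|v|\le C_1$ for $\ell\le|z|\le\eps_0$. Also $m=\sigma e^v$ on $(-\eps_0,0)$.

We first show that
\begin{equation}\label{slit}
|e^{v(x)}-1|\le C(\ell/|x|)^p,\qquad -\eps_0/2\le x\le-2\ell .
\end{equation}
On the half-disc of points $z=x+\frac{|x|}2(a+ib)$ with $a^2+b^2\le1$ and $b\ge0$, consider the harmonic function $\Gamma=C_1(a^2-b^2+2b)$. It vanishes at $x$, is nonnegative on the diameter, and is at least $C_1$ on the arc. If $\pm v(x)>0$, then $\pm v-\Gamma$ attains its maximum at an interior point $y$ of the diameter. There $\pm v(y)\ge\pm v(x)$, and the upward derivative of $\pm v-\Gamma$ is nonpositive. The upward derivative of $\log|Q|$ vanishes by symmetry, so
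\[
\pm\pi\theta\sigma(y)\big(e^{v(y)}-1\big)\le4C_1/|x| .
\]
Since $\theta\sigma(y)|x|\asymp(|x|/\ell)^p$, this proves \eqref{slit}.

Now let $r=\sqrt{\ell R}$ and $\Omega=\{r<|z|<\eps_0/2\}\setminus(-\infty,0]$. The Green function of the slit plane with pole $y>0$ is $G(z,y)=\log|(\sqrt z+\sqrt y)/(\sqrt z-\sqrt y)|$. The function
\[
\tilde v(z)=v(z)+\theta\int_r^{\eps_0/2}G(z,y)m(y)\dd y
\]
is harmonic in $\Omega$. By \eqref{H}, $y\theta m(y)\le C\ell/r$ for $y\ge r$. Moreover
\[
\int_0^\infty G(z,y)\frac{\mathrm dy}y\le\int_0^\infty G(|z|,y)\frac{\mathrm dy}y=\int_0^\infty G(1,y)\frac{\mathrm dy}y<\infty .
\]
So $\tilde v-v\to0$ uniformly. Hence $\tilde v$ is bounded on the two circles, and by \eqref{slit} it tends to $0$ uniformly on the slit. In the coordinate $\log z$, the domain $\Omega$ is a rectangle of height $2\pi$, and the distance from $\log R$ to its vertical sides tends to infinity. The harmonic measure of the circles seen from $R$ therefore tends to $0$, and $\tilde v(R)\to0$.
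\end{proof}

By \eqref{far} and the bound $h\le C$, for every $\eps>0$ we have
\begin{equation}\label{outlier}
\mu(E+\eps,\infty)\le Cne^{-c_\eps\theta}\longrightarrow0\qquad\text{if }\theta\gg\log n .
\end{equation}

\begin{lem}\label{tail}
Consider a sequence along which $\theta$ is bounded or tends to infinity. Put $W=\alpha V$ in the first case and $W=\theta\zeta$ in the second. Let $(b_n-E)/\ell\to+\infty$. Assume either \eqref{R}, or that $\theta\gg\log n$ and $b_n\to E$. Then, locally uniformly in $y$,
\[
\frac{\mu(b_n+y/W'(b_n))}{\mu(b_n)}\to e^{-y},\qquad \mu(b_n,\infty)=(1+o(1))\frac{\mu(b_n)}{W'(b_n)}+o(1).
\]
\end{lem}

\begin{proof}
Write $m=e^{h-W}$, which agrees with \eqref{h} when $\theta\to\infty$. All statements below are uniform on $I_n=\{x:x-E\ge(b_n-E)/2\}$. We claim that
\begin{equation}\label{slow}
h(x')-h(x)\to0\ \text{ if }\ \frac{x'-E}{x-E}\to1,\qquad h(x')-h(x)\le C+C\log\frac{x'-E}{x-E}\ \text{ if }x'\ge x .
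\end{equation}
For bounded $\theta$, Lemma \ref{twosided}(a) gives $U^m(x)=\log x+o(1)$, which suffices (with $C$ depending on the bound on $\theta$). For $\theta\to\infty$, the inequality follows from Lemma \ref{twosided}(b). That lemma also shows that $z\mapsto h(x+(x-E)z/2)$ has bounded oscillation on the unit disc. By \eqref{H}, this function is the sum of the potential of a uniformly bounded density on $[-1,1]$ and of a harmonic function. These functions are therefore equicontinuous at $0$, which proves \eqref{slow}.

Next, under \eqref{R},
\begin{equation}\label{mises}
(x-E)W'(x)\to+\infty,\qquad W''(x)/W'(x)^2\to0 .
\end{equation}
Indeed, $V'>\zeta'>0$ on $(E,\infty)$, and $(1/V')'\to0$ gives $xV'(x)\to+\infty$. This settles the case of bounded $\theta$. Let $\theta\to\infty$. Near $E$, \eqref{Q} gives $(x-E)W'\asymp((x-E)/\ell)^p$ and $W''/W'=O(1/(x-E))$. Away from $E$, the function $(x-E)\zeta'$ is bounded below by a positive constant and $\zeta''/\zeta'^2$ is bounded, since $\zeta'=V'+O(x^{-1})$ and $\zeta''=V''+O(x^{-2})$ at infinity. So \eqref{mises} holds.

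Define $x(y)\in I_n$ by $W(x(y))=W(b_n)+y$. By \eqref{mises}, this is possible on any fixed half-line $y\ge-T$ for large $n$, and the $y$-derivatives of $\log(x(y)-E)$ and $\log W'(x(y))$ tend to $0$ uniformly. Together with \eqref{slow}, this gives, locally uniformly,
\[
W'(b_n)x'(y)\to1,\qquad m(x(y))/m(b_n)\to e^{-y}.
\]
It also shows that the product of these two quantities is at most $Ce^{-y/2}$ for $y\ge0$. Both assertions follow, the second by dominated convergence.

If \eqref{R} is not assumed, \eqref{mises} still holds on $I_n\cap(E,E+\eps]$ for a small fixed $\eps$, and $W(E+\eps)-W(b_n)\to\infty$. We argue on that interval and bound the remaining mass by \eqref{outlier}.
\end{proof}

\section{Poisson limit for $\beta\ll1$}\label{poisson}

In Sections \ref{s31}--\ref{s34} we use the coordinate $(x-E)/\ell$ and write $\mu$ for $\hat\mu$. By \eqref{thermal}, the particles then form the $n$-particle ensemble with the continuous positive weight
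\[
w=\mu\,e^{-\beta U^\mu}.
\]
Here $\mu$ has mass $n$ and satisfies \eqref{H}, and $\beta\le1/N$. In Sections \ref{s31}--\ref{s33} the constants depend only on $A$.

\subsection{Formulation of the conditional intensity}\label{s31}

Fix $t_0$ and a configuration $\xi=\{x_1>\dots>x_k\}$ in $(t_0,\infty)$ with $k<n$. For $t>t_0$, let $j=\xi(t,\infty)$ and consider the $(n-j)$-particle ensemble with weight
\begin{equation}\label{cond}
w\,\one_{(-\infty,t]}\prod_{i\le j}|x_i-\cdot|^\beta .
\end{equation}
Let $q_t$ be the value at $t$ of its one-point function. It depends only on the points of $\xi$ strictly to the right of $t$.

\begin{lem}\label{janossy}
The probability density that the particles in $(t_0,\infty)$ are exactly $x_1>\dots>x_k$ equals
\[
\prod_{i=1}^kq_{x_i}\,\exp\Big(-\int_{t_0}^\infty q_t\dd t\Big).
\]
\end{lem}

\begin{proof}
For $0\le j\le k$ and any $t$, let $Z^{(j)}(t)$ be the partition function of $n-j$ particles with weight \eqref{cond}. The density in question is
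\[
\frac{n!}{(n-k)!}\,|\Delta_k(x)|^\beta\prod_{i=1}^kw(x_i)\,\frac{Z^{(k)}(t_0)}{Z^{(0)}(\infty)} .
\]
Put $x_0=\infty$ and $x_{k+1}=t_0$. On $(x_{j+1},x_j)$ we have $(\log Z^{(j)})'(t)=q_t$. For $j<k$ we also have
\[
q_{x_{j+1}}Z^{(j)}(x_{j+1})=(n-j)\,w(x_{j+1})\prod_{i\le j}|x_i-x_{j+1}|^\beta\,Z^{(j+1)}(x_{j+1}).
\]
The formula follows by telescoping.
\end{proof}

\subsection{Pointwise comparison with the thermal density}

To estimate $q_t$, we must allow a wall, a change in the number of particles and a perturbation of the weight. Write $\mu_t=\mu\one_{(-\infty,t]}$ and $\osc g=\sup g-\inf g$.

\begin{Prop}\label{stab}
There are $c_0\in(0,1/(2A)]$ and $C$ with the following property. Let $t\in[0,\infty]$, let $n'\ge1$ be an integer, and suppose that $d=\mu_t(\R)-n'$ satisfies $1+|d|\le c_0N$. Let $g$ be bounded and measurable on $(-\infty,t]$. Let $\rho$ be the one-point function of the $n'$-particle ensemble with weight
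\[
\mu_t\exp\big(-\beta U^{\mu_t}+\beta d\log\br\cdot+g\big).
\]
Then, for every real $x\le t$,
\[
g(x)-\sup g-\eps(x)\le\log\frac{\rho(x)}{\mu(x)}\le g(x)-\inf g+\eps(x),
\]
where
\[
\eps(x)=\frac CN\Big((1+|d|)\log(e\br x)+\log N+\osc g\Big).
\]
\end{Prop}

\begin{proof}
Let $C_0\ge1$ be the constant of Lemma \ref{approx} for the exponent $A+1$. Set $c_0=1/(2AC_0)$ and $\kappa=|d|+C_0$. Then $N\ge2$ and $A\kappa/N\le1/2$. Let
\[
M=\max\Big(N,\ \sup_s\rho(s)\br s^{-A-1}\Big),
\]
which is finite. On $(-\infty,t]$, the function $u=\log(\rho/\mu)$ satisfies
\begin{equation}\label{u}
u=\beta U^{\rho-\mu_t}+\beta d\log\br\cdot+g+F,\qquad |F(x)-F(y)|\le C_0\beta\log(M\br x\br y).
\end{equation}

Let $\nu=\one_{[-1,0]}$, so that $U^\nu=\log\br\cdot+O(1)$. Fix a sign and put
\[
f=\pm(\rho-\mu_t)-\kappa\nu,\qquad Y=\{y\le t:f(y)\le0\}.
\]
Then $\int f<0$, and $f\ge0$ outside $Y$. For $y\in Y$, the lower bound in \eqref{H} gives $\pm(e^{u(y)}-1)\le A\kappa/N$, hence $\pm u(y)\le2A\kappa/N$. By \eqref{u}, for $x,y\le t$,
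\[
\pm\big(u(x)-u(y)\big)\le\beta\big(U^f(x)-U^f(y)\big)\pm\big(g(x)-g(y)\big)+\beta\kappa\big(2\log\br x+C\big)+C_0\beta\log M .
\]
The terms in $\log\br y$ have cancelled, because their total coefficient is $\beta(-\kappa+|d|+C_0)=0$. By Lemma \ref{max}, $\inf_{y\in Y}(U^f(x)-U^f(y))\le0$. Using $\beta\le1/N$, we obtain
\begin{equation}\label{boot}
\pm u(x)\le\sup_{y\le t}\big[\pm(g(x)-g(y))\big]+\frac\kappa N\big(2\log\br x+C\big)+\frac{C_0}N\log M .
\end{equation}

Since $2\kappa/N\le1$ and $C_0/N\le1/2$, the upper sign and \eqref{H} give
\[
\rho(x)\le CN\br x^{A+1}e^{\osc g}M^{1/2}.
\]
Hence $M\le CN^2e^{2\osc g}$. Inserting this in \eqref{boot} completes the proof.
\end{proof}

\subsection{Uniform upper bound in total variation}\label{s33}

We prove \eqref{TV} for the half-line $(t_0,\infty)$, with $K=\mu(t_0,\infty)\ge1$ and $\Lambda=N/K$. We may assume that $\Lambda$, and hence $N$, exceeds a large constant, since otherwise the bound is trivial. Then $K\le c_0N/2$, and $t_0>0$ by \eqref{H}. Also $c_0N/2<n$, because \eqref{H} gives $n\ge2N/A$.

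In this subsection, $\xi$ is a \emph{Poisson} process with intensity $\mu$ on $(t_0,\infty)$, $\E$ is its expectation, and $\eta=\xi-\mu$ on that half-line. Put $u_t=\log(q_t/\mu(t))$ if $\xi(t,\infty)\le c_0N/2$, and $u_t=0$ otherwise.

By Lemma \ref{janossy}, on the event $\{\xi(t_0,\infty)\le c_0N/2\}$ the likelihood ratio $\mathcal L$ of the particle process with respect to $\xi$ satisfies
\[
\log\mathcal L=\int_{t_0}^\infty u_t\,\eta(\mathrm dt)-\int_{t_0}^\infty(e^{u_t}-1-u_t)\,\mu(\mathrm dt).
\]
The complementary event has probability at most $C/\Lambda$, by Markov's inequality. The process $u_t$ is predictable when $t$ runs from right to left, so the first integral has second moment $\E\int u_t^2\,\mu(\mathrm dt)$. The total variation distance equals $\E(1-\mathcal L)_+$, and $(1-\mathcal L)_+\le\min(1,|\log\mathcal L|)$. It is therefore at most
\begin{equation}\label{J}
C/\Lambda+\mathcal J^{1/2}+\mathcal J,\qquad\text{where }\ \mathcal J=\int_{t_0}^\infty\E\big[u_t^2e^{|u_t|}\big]\,\mu(\mathrm dt).
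\end{equation}

\emph{A pathwise bound.} Let $\eta_t$ be the restriction of $\eta$ to $(t,\infty)$. The ensemble \eqref{cond} has the form required in Proposition \ref{stab}, with $d=\eta(t,\infty)$ and $g=\beta(U^{\eta_t}-d\log\br\cdot)$. For $y\le t$, Fubini's theorem gives
\[
U^{\eta_t}(y)=d\log\br{t-y}-\int_0^1\frac{\eta(t,t+s]}{s+t-y}\dd s+\int_1^\infty\frac{\eta(t+s,\infty)}{s+t-y}\dd s .
\]
Since $|\log\br{t-y}-\log\br y|\le\log\br t$, we get $|g|\le X_t/N$, where
\[
X_t=\log N+\big(1+|\eta(t,\infty)|\big)\log(e\br t)+\int_0^1|\eta(t,t+s]|\frac{\mathrm ds}s+\int_1^\infty|\eta(t+s,\infty)|\frac{\mathrm ds}s<\infty .
\]
If $\xi(t,\infty)\le c_0N/2$, then $1+|d|\le c_0N$ and the proposition applies. So in all cases
\begin{equation}\label{uX}
|u_t|\le CX_t/N .
\end{equation}

\emph{Moments of $X_t$.} For $B\subset(t_0,\infty)$ we have $\E\,\eta(B)^4=3\mu(B)^2+\mu(B)\le4K\mu(B)$. By \eqref{H},
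\[
\mu(t,t+s]\le AK\min(1,\Lambda s),\qquad \mu(t+s,\infty)\le AK\min(1,\Lambda/s).
\]
Minkowski's inequality and $\log N=\log K+\log\Lambda$ then give
\begin{equation}\label{X4}
(\E X_t^4)^{1/4}\le C\sqrt K\,\log(e\Lambda\br t).
\end{equation}
For an exponential moment we use $|\eta|\le\xi+\mu$, which gives
\[
X_t\le\log(eN\br t)+\int_{(t,\infty)}f_t\dd(\xi+\mu),\qquad f_t(x)=\log(e\br t)+|\log(x-t)| .
\]
By \eqref{H},
\[
\int_t^\infty e^{f_t/4}\dd\mu\le CN\br t^{1/4}\int_0^\infty\frac{s^{1/4}+s^{-1/4}}{(\br t+s)^2}\dd s\le CN .
\]
For $0\le a\le1/4$, convexity gives $af_t\le e^{af_t}-1\le4ae^{f_t/4}$. The Laplace functional of $\xi$ now yields
\begin{equation}\label{Xexp}
\E e^{aX_t}\le(eN\br t)^ae^{CaN}.
\end{equation}

\emph{Conclusion.} Combine \eqref{uX}, \eqref{X4} and \eqref{Xexp}, with $a$ a constant multiple of $1/N$. By the Cauchy--Schwarz inequality,
\[
\mathcal J\le\frac{CK}{N^2}\int_{t_0}^\infty\log^2(e\Lambda\br t)\,\br t^{C/N}\mu(\mathrm dt).
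\]
On $\br t\le\Lambda^2$ we have $\br t^{C/N}\le N^{2C/N}\le C$, so this region contributes at most $CK\log^2(e\Lambda)$ to the integral. On $\br t>\Lambda^2$ the integrand is at most $C\br t^{1/2}$, so by \eqref{H} this region contributes at most $CN/\Lambda=CK$. Hence $\mathcal J\le C\Lambda^{-2}\log^2(e\Lambda)$, and \eqref{J} proves \eqref{TV}.

If $\beta\to0$, then $N\to\infty$. Since $D_n(t)$ is nonincreasing in $t$, applying \eqref{TV} with $K=\max(1,\mu(t_n,\infty))$ gives the ``if'' part of the second assertion of Theorem \ref{main}.\qed

\subsection{Optimality of the threshold}\label{s34}

We now prove the ``only if'' part. Suppose that, along a subsequence, the distance tends to $0$ while $\mu(t_n,\infty)/N$ stays bounded away from $0$. Constants may depend on this subsequence. By \eqref{H}, $t_n$ is bounded above. So $(t_n,\infty)$ contains a fixed interval $B=[R,R+3]$, on which $\mu\asymp N$ by Corollary \ref{hyp}. We may assume that $\mu(B)/N\to\tau>0$.

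Let $n_B$ be the number of particles in $B$, and let $\Psi(s)=\log\E e^{s(n_B-\mu(B))}$, where the expectation is for the ensemble. By assumption, $(n_B-\mu(B))/\sqrt N$ converges in law to a centred Gaussian of variance $\tau$. Fatou's lemma gives
\begin{equation}\label{fatou}
\liminf\Psi(N^{-1/2})\ge\tau/2 .
\end{equation}

We have $\Psi'(s)=\rho_s(B)-\mu(B)$, where $\rho_s$ is the one-point function for the weight $we^{s\one_B}$. For $0\le s\le N^{-1/2}$, apply Proposition \ref{stab} with $t=\infty$, $d=0$ and $g=s\one_B$. It gives
\begin{equation}\label{v}
\rho_s=\mu\,e^{s\one_B+v},\qquad -s-\eps(x)\le v(x)\le\eps(x),\qquad \eps(x)=\frac CN\log(N\br x).
\end{equation}
Consequently
\[
\Psi'(s)=s\mu(B)+\int_Bv\dd\mu+O(1),\qquad \int_Bv\dd\mu\le C\log N .
\]
Integrate in $s$ and compare with \eqref{fatou}. We find $s=s_n\in[\frac12N^{-1/2},N^{-1/2}]$ for which $\int_Bv\dd\mu\ge-o(\sqrt N)$, and we fix this $s$. By \eqref{v}, the function $v/s$ is bounded on $B$ and tends to $0$ in $L^1(B)$.

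By \eqref{u} and the bound $M\le CN^2$, the function $\varphi=\beta U^{\rho_s-\mu}+F(0)$ satisfies $|\varphi-v|\le C\eps$ on $\R$. Thus $\varphi\le C\eps$ on $\R$. The Poisson formula then gives $\varphi\le o(s)$ uniformly on compact subsets of $\CC$. Choose $x_0=x_0(n)\in[R+1,R+2]$ with $\varphi(x_0)=o(s)$. Jensen's formula gives
\[
o(s)\ge\frac1{2\pi}\int_0^{2\pi}\varphi(x_0+e^{i\omega})\dd\omega-\varphi(x_0)
=\beta\int_{x_0-1}^{x_0+1}\log\frac1{|y-x_0|}\,(\rho_s-\mu)(y)\dd y\ge c\beta Ns .
\]
The last inequality uses $\rho_s-\mu=\mu\,(s+v+O(s^2))$ on $B$, together with the two properties of $v/s$ above. Hence $\beta N=\min(\theta,1)\to0$.

It remains to exclude the case $\theta\to0$. Then $N=n$, and $\mu\le CN\br x^{-4}$ by Lemma \ref{twosided}(a). By \eqref{v}, $|\rho_s-\mu|\le CsN\br x^{-3}$, so
\[
|\varphi(x)-\varphi(x_0)|\le C\beta Ns\log(e\br x).
\]
Therefore $|v(x)|\le o(s)\log(e\br x)$ uniformly on $\R$. Since $\rho_s$ and $\mu$ both have mass $n$,
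\[
0=\int\big(e^{s\one_B+v}-1\big)\dd\mu=s\mu(B)+o(sN).
\]
This contradicts $\mu(B)\asymp N$, and Theorem \ref{main} is proved.\qed

\subsection{Convergence of the extreme process}

We return to the original coordinate.

\begin{proof}[Proof of Theorem \ref{edge}]
By passing to subsequences, we may assume that $\theta$ is bounded or tends to infinity. Since $\mu(b_n,\infty)\ll N$, Corollary \ref{hyp} gives $(b_n-E)/\ell\to+\infty$. If $\theta\gg\log n$, then $b_n\to E$ by \eqref{outlier}. Lemma \ref{tail} therefore applies. It gives $a_n\sim\delta_nW'(b_n)$ and
\begin{equation}\label{local}
a_n^{-1}\mu(b_n+x/a_n)\longrightarrow e^{-x/\delta}\qquad\text{locally uniformly in }x .
\end{equation}
For fixed $T>0$, it follows that $\mu(b_n-T/a_n,\infty)=(1+o(1))\delta_n+O_{T,\delta}(1)\ll N$. By Theorem \ref{main}, the particles in this half-line can be replaced by the Poisson process with intensity $\mu$, at a cost $o(1)$ in total variation. The first assertion now follows from \eqref{local}.

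For the second assertion, note that $N=1/\beta$ and
\[
1\ll\log\frac1{\pi\beta\delta_n}\le\log n+O(1)\ll\theta .
\]
By \eqref{Q}--\eqref{far}, the first equation in \eqref{explicit} has a unique solution $b_n>E$ for large $n$, and $\ell\ll b_n-E\ll1$. Lemma \ref{pi} gives
\[
\mu(b_n)=ne^{h(b_n)-\theta\zeta(b_n)}\sim n\,\frac{\zeta'(b_n)}\pi\,\pi\beta\delta_n=a_n .
\]
Lemma \ref{tail} then gives $\mu(b_n,\infty)\sim\delta_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gumbel}]
By \eqref{ab} and \eqref{local}, $\mu(b_n+x/a_n,\infty)\to e^{-x}$. By Theorem \ref{main}, this half-line is empty with probability tending to $\exp(-e^{-x})$.

For the second statement, take $b_n$ from \eqref{explicit} with $\delta_n=e^{-x}$. Then $P_{n,\beta,V}(\lambda_{\max}\le b_n)\to\exp(-e^{-x})$. Letting $x\to-\infty$ shows that $\lambda_{\max}>E$ with probability tending to one. For large $n$ and $y>E$, the conditions $y\le b_n$ and $\theta\zeta(y)+\log(\pi\beta)\le x$ are equivalent.
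\end{proof}

\subsection{The Gaussian case}\label{gauss}

Let $V(x)=x^2/2$. Condition \eqref{R} holds, so Theorem \ref{edge} applies to every sequence $\beta\to0$. When $\theta\to0$, \eqref{thermal} and Lemma \ref{twosided}(a) give, uniformly in $x$,
\[
\mu(x)=(1+o(1))\,\frac n{\sqrt{2\pi}}\,\br x^\theta e^{-x^2/2}.
\]
The sequences used in \cite{Pa} are
\[
a_n=\delta_n\sqrt{2\log n},\qquad b_n=\sqrt{2\log n}-\frac{c_n}{2\sqrt{2\log n}},\qquad c_n=\log\log n+2\log\delta_n+\log4\pi .
\]
If $\delta_n$ is bounded away from $0$ and $\log\delta_n\ll\log n$, expanding $b_n^2$ gives
\[
\frac{\mu(b_n,\infty)}{\delta_n}\sim\frac{\mu(b_n)}{a_n}\sim(\log n)^{\theta/2}\exp\Big(-\frac{c_n^2}{16\log n}\Big).
\]
So these sequences satisfy \eqref{ab} as soon as $n\beta\log\log n\to0$ and $\log\delta_n\ll\sqrt{\log n}$. This recovers the first two assertions of \cite[Theorem 1.1]{Pa}.

The third assertion there, as stated in the arXiv version, keeps the same sequences for $\beta=0$ and $\log\delta_n\ll\log n$. Its centering needs a correction: when $\sqrt{\log n}\ll\log\delta_n\ll\log n$, the last display tends to $0$, so the limiting process is empty. With the normalization \eqref{ab}, the homogeneous Poisson limit holds for all $1\ll\delta_n\ll n$.

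\end{document}
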